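\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
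\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\kd}{\bk_{\mathrm d}}

\title{\textbf{Closed-Form Safety Filters for Box Constraints:\\
Near-Minimal Intervention up to a Margin,\\ Independently of Conditioning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control barrier function (CBF) filters for box constraints have a simple closed form when the decoupling matrix is invertible and its Gram matrix is used as the cost weight. This filter can intervene more than necessary by a factor of the order of the condition number $\kappa$ of the normalized decoupling matrix. We construct a locally Lipschitz formula, made only of arithmetic operations and maxima, for any weight, any number of two-sided output and input limits, and a decoupling matrix of any rank. Whenever the constraints remain compatible with the limits tightened by a fraction $\eps$, the formula satisfies the original constraints exactly, and its intervention is at most $1+\eps$ times the minimum for the tightened limits. This hypothesis is automatic under a vector relative degree with unbounded inputs. The number of exact real operations is polynomial in the dimensions, proportional to $\log(1/\eps)$, and independent of all numerical data. We also prove that deep nesting is necessary: polynomial-size formulas with a bounded number of layers lose a factor $\kappa/\mathrm{poly}(m)$ on some linear plants with $m$ inputs, even with a small inverse-polynomial margin.
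\end{abstract}

\section{Introduction}
The operating envelope of an aircraft or a robot is usually a list of lower and upper limits on selected outputs and on the actuators. Control barrier functions (CBFs) \cite{Ames,Nguyen} turn output limits into affine inequalities on the input. A safety filter then solves a quadratic program (QP) for the smallest correction that makes a nominal input admissible. In flight control and on small processors, it is preferable to replace the solver by a formula whose sequence of operations is known in advance.

Cohen, Lavretsky, and Ames \cite{CLA} obtained such a formula for nonlinear systems; see \cite{Menner} for the linear theory. They assume a vector relative degree, so that the decoupling matrix is square and invertible, and they leave the inputs unbounded. They also take the Gram matrix of the decoupling matrix as the cost weight, which reduces the QP to clipping. This choice affects performance. Their tracking estimate is proportional to the Euclidean size of the correction, and the clipped correction can exceed the smallest one by a factor of the order of a condition number. Near a singularity it can diverge although a bounded correction is available. One would like to know whether this loss comes with every closed form.

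Subsequent work has clarified when simple formulas are optimal. Mousavi et al.\ \cite{Mousavi} show that clipping solves the QP for all limits and nominal inputs exactly when the constraint directions are orthogonal for the inverse weight, and they admit input limits aligned with these directions. Goel \cite{Goel} characterizes when correcting only the violated constraints is optimal. Finite-step methods treat one CBF with input limits \cite{Autenrieb}, and weighted centroids provide smooth feasible controllers \cite{Ong}. For general constraints one may enumerate active sets \cite{Bemporad,Mestres}, of which there can be exponentially many. Alternatively, one may stop a solver after a certified number of iterations. Such counts depend on conditioning \cite{Richter}, or they control a duality gap or residual of a rescaled problem \cite{WuBraatz,EIQP}, which does not bound the ratio to the smallest correction.

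This paper shows that polynomially long formulas avoid the loss, given an arbitrarily small margin, and that shallow formulas of polynomial size do not. With $p$ two-sided limits and $m$ inputs, the results are as follows.
\begin{enumerate}
\item[i)] One explicit formula, consisting of $\lceil 56p\log(9p/\eps)\rceil$ identical rounds, is safe and locally Lipschitz wherever the QP with limits tightened by a fraction $\eps$ is feasible. Its correction is at most $1+\eps$ times that of the tightened QP (Theorem~\ref{thm:main}). No assumption is made on the weight, rank, or conditioning.
\item[ii)] For any fixed data, the same formula is within a factor $1+3\sqrt\eps$ of the \emph{untightened} QP, except for a small set of scalings of the limits. The bound on this set does not depend on the data (Theorem~\ref{thm:most}).
\item[iii)] A formula with $L$ layers of size $s$ loses a factor proportional to the condition number unless $L^2\log s$ is at least of order $\min\{m,\log(1/\eps)\}$. This holds even for a linear plant known in advance (Theorem~\ref{thm:lower}).
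\end{enumerate}

The formula in i) is an interior-point recursion of fixed length. It uses Karmarkar's potential argument \cite{Karmarkar}, damped Newton steps \cite{NN} analyzed through real-rooted factorizations \cite{Guler}, and lower-bound updates in the spirit of \cite{ToddBurrell}. Central symmetry is used for data-independent relative accuracy in \cite{Nesterov}, and skipping irrelevant scales is an idea from linear programming \cite{VavasisYe,ADLNV}. The step specific to our problem is Lemma~\ref{lem:scales}. For two-sided limits, it confines the size of a near-optimal correction to at most $p$ short ranges, which are read off from one characteristic polynomial. The recursion moves between these ranges continuously, even when the rank changes. The lower bound combines piece counting \cite{Mulmuley,Telgarsky} with the sawtooth approximation of a parabola \cite{Yarotsky} and its linear programming description \cite{BTN,Beach}.

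Sec.~\ref{sec:prelim} normalizes the constraints and defines formulas. Sec.~\ref{sec:main} constructs the filter, Sec.~\ref{sec:loop} treats the closed loop, and Sec.~\ref{sec:lower} proves the lower bound. An example and conclusions follow in Secs.~\ref{sec:example} and~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $a_+=\max\{a,0\}$, and $\sat$ for componentwise clipping to $[-1,1]$. The Euclidean and spectral norms are $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\|\bv\|_{\bG}^2=\bv\T\bG\bv$. For invertible $\bA$, set $\kappa(\bA)=\|\bA\|\|\bA^{-1}\|$. Lie derivatives are denoted by $L_{\bff}$ and $L_{\bg}$. Logarithms are natural unless a base is shown.

\subsection{Safety Filters for Box Constraints}
Let
\begin{equation}\label{eq:sys}
\dot\bx=\bff(\bx)+\bg(\bx)\bu,\qquad \bx\in\R^n,\ \bu\in\R^m,
\end{equation}
be smooth, with finitely many smooth outputs subject to limits $|y_i(\bx)-y_i^{\mathrm c}|\le\Delta_i$, where $\Delta_i>0$. For each output choose an order $r_i\ge1$ and a polynomial
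\[
\prod_{j=1}^{r_i}(s-\nu_{ij})=s^{r_i}+\alpha^i_{r_i}s^{r_i-1}+\dots+\alpha^i_1,\qquad \nu_{ij}<0 .
\]
The exponential CBFs (ECBFs) of \cite{Nguyen,CLA} give the functions
\[
\psi^\pm_{i,0}=\Delta_i\mp(y_i-y_i^{\mathrm c}),\qquad
\psi^\pm_{i,j}=L_{\bff}\psi^\pm_{i,j-1}-\nu_{ij}\psi^\pm_{i,j-1}\quad(1\le j<r_i).
\]
The safe set $\mc S$ is the set on which all of them are nonnegative. We assume that $L_{\bg}L_{\bff}^jy_i=\bzero$ for $j\le r_i-2$ on an open set $\mc E\supset\mc S$. On $\mc E$, the two ECBF constraints $\dot\psi^\pm_{i,r_i-1}\ge\nu_{ir_i}\psi^\pm_{i,r_i-1}$ together read
\begin{equation}\label{eq:pair}
\big|a_i(\bx)+\bb_i(\bx)\T\bu+\alpha_1^i(y_i(\bx)-y_i^{\mathrm c})\big|\le\alpha_1^i\Delta_i,
\end{equation}
where $a_i=L_{\bff}^{r_i}y_i+\sum_{j=1}^{r_i-1}\alpha^i_{j+1}L_{\bff}^jy_i$ and $\bb_i\T=L_{\bg}L_{\bff}^{r_i-1}y_i$. The rows $\bb_i\T$ form the decoupling matrix $\bB(\bx)$. The outputs have a \emph{vector relative degree} where $\bB$ is square and invertible.

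Two-sided input limits of positive width have the same form as \eqref{eq:pair} and may be added to the list. Let $p$ be the total number of two-sided limits. Write $\bu=\kd+\bv$, with nominal input $\kd$ and correction $\bv$, and divide each inequality by its right-hand side. The constraints become
\begin{equation}\label{eq:safe}
\|\bc+\bA\bv\|_\infty\le1,\qquad \bc\in\R^p,\ \bA\in\R^{p\times m}.
\end{equation}
A correction satisfying \eqref{eq:safe} is called \emph{safe}. Given a symmetric positive definite weight $\bG$, we call $(\bc,\bA,\bG)$ the \emph{data} and define
\begin{equation}\label{eq:qp}
\mu_\eps=\min\big\{\|\bv\|_{\bG}\,:\,\|\bc+\bA\bv\|_\infty\le1-\eps\big\},\qquad 0\le\eps<1,
\end{equation}
with $\min\emptyset=\infty$. Thus $\mu_0$ is the intervention of the usual QP filter. By \eqref{eq:pair}, $\mu_\eps$ is the intervention of that filter when every half-width $\Delta_i$ is replaced by $(1-\eps)\Delta_i$.

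Under a vector relative degree and without input limits, $\bA$ is invertible and $\mu_\eps<\infty$ for every $\eps$. The filter of \cite[Thm.~3]{CLA} is then
\begin{equation}\label{eq:gram}
\bv_{\mathrm{Gram}}=\bA^{-1}(\sat\bc-\bc).
\end{equation}
Every safe $\bv$ has $\|\sat\bc-\bc\|\le\|\bA\bv\|$. Hence, for $\bG=\bI$,
\begin{equation}\label{eq:gramloss}
\|\bv_{\mathrm{Gram}}\|\le\kappa(\bA)\,\mu_0 .
\end{equation}

\subsection{Closed-Form Expressions}
\begin{definition}\label{def:formula}
A \emph{formula} is a fixed finite sequence of additions, subtractions, multiplications, divisions, and maxima, each applied to data entries, real constants, or earlier results. Its \emph{length} is the number of operations. It is \emph{defined} at those data for which no division by zero occurs.
\end{definition}

A formula has no stopping test, pivoting, or search. By induction on its length, the set on which it is defined is open, and it is locally Lipschitz on this set. All operation counts refer to exact real arithmetic.

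\section{A Closed-Form Filter for Arbitrary Weights}\label{sec:main}
Fix $\eps\in(0,1)$ and put
\begin{equation}\label{eq:constants}
\ell=1-\frac\eps2,\qquad \Lambda=\frac{32p^2}{\eps^2},\qquad N=\Big\lceil 56\,p\log\frac{9p}{\eps}\Big\rceil .
\end{equation}
Define numbers $e_0=1,e_1,\dots,e_m$ by
\begin{equation}\label{eq:M}
\bM=\bG^{-1}\bA\T(\bI+\bc\bc\T)^{-1}\bA,\qquad \det(\bI+t\bM)=\sum_{j=0}^me_jt^j .
\end{equation}
The formula updates a vector $\bxi=(\gamma,\bw)\in\R\times\R^m$ and a number $Q>0$, which serves as a budget for the squared correction. It keeps $\bxi$ in the set
\[
\mc D(Q)=\big\{\|\bw\|_{\bG}<\sqrt Q\,(1+\gamma),\ \ \|\gamma\bc+\bA\bw\|_\infty<1+\ell\gamma\big\}.
\]
If $\bxi\in\mc D(Q)$ and $\gamma$ is large, then $\bw/\gamma$ is safe and its norm is at most about $\sqrt Q$. To make $\gamma$ large, we increase
\begin{equation}\label{eq:Psi}
\Psi(\bxi,Q)=\log\Big[(1+\gamma)^2-\frac{\|\bw\|_{\bG}^2}{Q}\Big]
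+\sum_{i=1}^p\log\big[(1+\ell\gamma)^2-(\gamma\bc+\bA\bw)_i^2\big].
\end{equation}
Only the derivatives $\nabla\Psi$ and $\nabla^2\Psi$ with respect to $\bxi$ are evaluated, and these are rational. Write $\sigma(\bxi,Q)=Q-\|\bw\|_{\bG}^2/(1+\gamma)^2$, which lies in $(0,Q]$ on $\mc D(Q)$.

The formula starts from
\begin{equation}\label{eq:init}
\bxi=\bzero,\qquad Q=\frac1{\Lambda e_1+(\ell-\|\bc\|_\infty)_+},
\end{equation}
and applies the following round $(\bxi,Q)\mapsto(\bxi^+,Q^+)$ exactly $N$ times:
\begin{subequations}\label{eq:round}
\begin{align}
\bxi^+&=\bxi+\frac{\bn}{2\max\{1,\delta\}},\qquad
\bn=-(\nabla^2\Psi)^{-1}\nabla\Psi,\qquad \delta=\nabla\Psi\T\bn, \label{eq:newton}\\
Q'&=Q+\tfrac12(1-\delta)_+\,\sigma(\bxi,Q), \label{eq:raise}\\
Q^+&=\max\Big\{Q',\ \max_{1\le j<m}\frac{\chi_j}{\Lambda e_{j+1}+\sum_{i=1}^j(-\chi_i)_+}\Big\},\qquad
\chi_j=e_j-\frac{\Lambda e_{j-1}}{Q'} . \label{eq:jump}
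\end{align}
\end{subequations}
For $m=1$, \eqref{eq:jump} means $Q^+=Q'$. From the last iterate, the formula computes $\hat\bv=\bw/\gamma$ and $\hat\bc=\bc+\bA\hat\bv$, and returns
\begin{equation}\label{eq:out}
\bv_\eps=\theta\hat\bv,\qquad
\theta=\max_{i,\,\pm}\frac{(\pm c_i-1)_+}{(\pm c_i-1)_++1\mp\hat c_i}.
\end{equation}

In the proofs of this section we take $\bG=\bI$. This loses nothing: the substitutions $\bw\mapsto\bG^{1/2}\bw$ and $\bA\mapsto\bA\bG^{-1/2}$ preserve $e_j$, $\Psi$, and $\mu_\eps$, and Newton's direction transforms accordingly.

The first lemma shows that each round makes a fixed amount of progress, and that \eqref{eq:raise} never raises the budget above what is needed.

\begin{lemma}\label{lem:round}
Let the data be arbitrary, $Q>0$, and $\bxi\in\mc D(Q)$. Then \eqref{eq:newton} and \eqref{eq:raise} are defined, $\bxi^+\in\mc D(Q)$, $Q\le Q'\le\frac32Q$, and
\begin{equation}\label{eq:gain}
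\Psi(\bxi^+,Q')-\Psi(\bxi,Q)+\log(Q'/Q)\ge\tfrac17 .
\end{equation}
Moreover, every $\bv'$ with $\|\bc+\bA\bv'\|_\infty\le\ell$ satisfies
\begin{equation}\label{eq:valid}
Q'\le\max\{Q,\|\bv'\|^2\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\exp\Psi$ is the product of $2p$ affine factors $1+\ell\gamma\mp(\gamma\bc+\bA\bw)_i$ and the quadratic factor $P(\bxi)=(1+\gamma)^2-\|\bw\|^2/Q$. All are positive on $\mc D(Q)$. For a direction $\bd=(d_\gamma,\bd_w)$, the polynomial
\[
\pi(z)=\big(z(1+\gamma)-d_\gamma\big)^2-\|z\bw-\bd_w\|^2/Q
\]
has leading coefficient $P(\bxi)>0$ and is nonpositive at $z_0=d_\gamma/(1+\gamma)$. It therefore has real roots $z_-\le z_0\le z_+$, and
\[
P(\bxi+t\bd)=P(\bxi)(1+tz_-)(1+tz_+).
\]
Each affine factor is likewise multiplied by a term $1+tz$. Let $z_1,\dots,z_{2p+2}$ list these numbers together with $z_\pm$. Then
\begin{equation}\label{eq:line}
\Psi(\bxi+t\bd,Q)-\Psi(\bxi,Q)=\sum_{k\ge1}\log(1+tz_k),\qquad
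\nabla\Psi\T\bd=\sum_{k\ge1}z_k,\qquad -\bd\T\nabla^2\Psi\,\bd=\sum_{k\ge1}z_k^2 .
\end{equation}
If $z_\pm=0$, then $z_0=0$ and $\pi(0)=0$, so $\bd=\bzero$. Hence $-\nabla^2\Psi$ is positive definite. Thus $\bn$ is defined and $\delta\ge0$, which gives $Q\le Q'\le\frac32Q$.

Take $\bd=\bn$ and $t=1/(2\max\{1,\delta\})$. Then $\sum z_k=\sum z_k^2=\delta$ and $|tz_k|\le\frac12$. No factor vanishes between $\bxi$ and $\bxi^+$, so $\bxi^+\in\mc D(Q)$. Since $\log(1+a)\ge a-a^2$ for $a\ge-\frac12$,
\begin{equation}\label{eq:gain1}
\Psi(\bxi^+,Q)-\Psi(\bxi,Q)\ge t\delta-t^2\delta\ge\tfrac14\min\{\delta,1\}.
\end{equation}
We also have
\[
\frac{\sigma(\bxi^+,Q)}{\sigma(\bxi,Q)}=\frac{(1+tz_-)(1+tz_+)}{(1+tz_0)^2}\le\frac{1+tz_+}{1+tz_-}\le3,
\]
and consequently
\[
\Psi(\bxi^+,Q')-\Psi(\bxi^+,Q)+\log\frac{Q'}Q
=\log\Big(1+\frac{Q'-Q}{\sigma(\bxi^+,Q)}\Big)
\ge\log\Big(1+\frac{(1-\delta)_+}6\Big)\ge\frac{(1-\delta)_+}7 .
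\]
Adding this to \eqref{eq:gain1} proves \eqref{eq:gain}.

For \eqref{eq:valid}, take instead $\bd=(1,\bv')$, and let $\zeta=(\|\bv'\|^2-Q)_+/\sigma(\bxi,Q)$. The affine factors are nondecreasing along $\bd$, so their $z_k$ are nonnegative. For the quadratic factor, $z_+\ge z_0=1/(1+\gamma)>0$ and
\[
z_-z_+=\frac{\pi(0)}{P(\bxi)}=z_0^2\,\frac{Q-\|\bv'\|^2}{\sigma(\bxi,Q)}\ge-\zeta z_+^2 .
\]
Let $Z>0$ be the sum of the positive $z_k$, and let $b=(-z_-)_+$. Then $b\le\zeta Z$. By \eqref{eq:line} and the Cauchy--Schwarz inequality for the inner product $-\nabla^2\Psi$,
\[
\delta\ge\frac{(\sum z_k)^2}{\sum z_k^2}\ge\frac{(Z-b)^2}{Z^2+b^2}\ge1-2\zeta .
\]
Hence $\frac12(1-\delta)_+\le\zeta$, and \eqref{eq:raise} gives \eqref{eq:valid}.
\end{proof}

Lemma~\ref{lem:round} alone would lead to a number of rounds that grows with the logarithm of the range traversed by $Q$. This range is unbounded near a singularity of $\bA$. The next lemma uses the two-sided form of the constraints to show that most of it can be skipped.

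\begin{lemma}\label{lem:scales}
Let $\lambda_1\ge\dots\ge\lambda_q>0$ be the nonzero eigenvalues of $\bM$, where $q=\operatorname{rank}\bA\le p$, and put $\rho_j=e_{j-1}/e_j$ for $1\le j\le q$. Then $\rho_1\le\dots\le\rho_q$. If $\mu_\eps<\infty$ and $\|\bc\|_\infty>\ell$, there are a correction $\bv'$ and an index $J\in\{1,\dots,q\}$ with
\begin{equation}\label{eq:vprime}
\|\bc+\bA\bv'\|_\infty\le\ell,\qquad
\|\bv'\|\le\frac{\mu_\eps}{1-\eps/4},\qquad
\frac{\eps^2}{32p}<\lambda_J\|\bv'\|^2<4p .
\end{equation}
In particular, $\rho_J/\Lambda<\|\bv'\|^2<\Lambda\rho_J$.
\end{lemma}

\begin{proof}
The $e_j$ are the elementary symmetric functions of the eigenvalues. Newton's inequalities give $e_j^2\ge e_{j-1}e_{j+1}$, so $\rho_j$ is nondecreasing. Removing the largest index from a $j$-element index set shows that $e_j\le e_{j-1}\sum_{i\ge j}\lambda_i\le p\lambda_je_{j-1}$. Every $(j-1)$-element set omits some index $i\le j$, so $je_j\ge\lambda_je_{j-1}$. Therefore
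\begin{equation}\label{eq:rho}
1/p\le\lambda_j\rho_j\le p .
\end{equation}

Minimizing a scalar quadratic gives the identity
\begin{equation}\label{eq:var}
\bv\T\bM\bv=\min_{\beta\in\R}\big\{\beta^2+\|\beta\bc+\bA\bv\|^2\big\}.
\end{equation}
Let $\bv^*$ attain $\mu_\eps$. The choice $\beta=1$ shows that $(\bv^*)\T\bM\bv^*\le1+p$. Let $v_i^*$ be the coordinates of $\bv^*$ in an orthonormal eigenbasis of $\bM$, ordered by decreasing eigenvalue, and put $\eta=\eps/4$. Let $J\le q$ be the largest index with $\lambda_J(v^*_J)^2>\eta^2/p$, or $J=0$ if there is none. Let $\bh$ be the projection of $\bv^*$ onto the first $J$ eigenvectors.

By the choice of $J$, $(\bv^*-\bh)\T\bM(\bv^*-\bh)\le\eta^2$. By \eqref{eq:var}, there is a $\beta$ with $|\beta|\le\eta$ and $\|\beta\bc+\bA(\bv^*-\bh)\|\le\eta$. Set $\bv'=\bh/(1-\beta)$. Then $\|\bv'\|\le\mu_\eps/(1-\eta)$, and
\[
\|\bc+\bA\bv'\|_\infty
=\frac{\big\|(\bc+\bA\bv^*)-(\beta\bc+\bA(\bv^*-\bh))\big\|_\infty}{1-\beta}
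\le\frac{1-3\eta}{1-\eta}\le1-2\eta=\ell .
\]
Since $\|\bc\|_\infty>\ell$, we have $\bv'\ne\bzero$, and so $J\ge1$. It follows that
\[
\eta^2/p<\lambda_J\|\bh\|^2\le(\bv^*)\T\bM\bv^*\le2p .
\]
As $\frac12<(1-\beta)^2<2$, this proves \eqref{eq:vprime}. The last assertion follows from \eqref{eq:rho}.
\end{proof}

Step \eqref{eq:jump} carries the budget across the gaps between these ranges. The sum in its denominator keeps it defined when $\bA$ loses rank.

\begin{lemma}\label{lem:budget}
If $\mu_\eps<\infty$, then \eqref{eq:init} and all rounds \eqref{eq:round} are defined, and
\begin{equation}\label{eq:total}
\sum_{\mathrm{rounds}}\log(Q'/Q)\le4p\log(9p/\eps).
\end{equation}
If also $\|\bc\|_\infty>\ell$, then $\sqrt Q\le\mu_\eps/(1-\eps/4)$ at every stage.
\end{lemma}

\begin{proof}
The budget never decreases and $\mc D(Q)$ grows with $Q$. Hence Lemma~\ref{lem:round} applies for as long as the rounds are defined. We have $\chi_j=e_j(1-\Lambda\rho_j/Q')$ for $j\le q$, and $\chi_j\le0$ for $j>q$. Since $\rho_j$ is nondecreasing, this gives the following fact:
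\begin{equation}\label{eq:fact}
\text{if $\chi_i<0$, each fraction in \eqref{eq:jump} with $j\ge i$ is defined and nonpositive.}
\end{equation}

Suppose first that $\|\bc\|_\infty\le\ell$. If $e_1=0$, then $\bA=\bzero$, and feasibility gives $\|\bc\|_\infty\le1-\eps<\ell$. Thus \eqref{eq:init} is always defined, and the initial budget satisfies $Qe_1\le1/\Lambda$. By \eqref{eq:valid} with $\bv'=\bzero$, we have $Q'=Q$. Then $\chi_1<0$, and \eqref{eq:fact} gives $Q^+=Q$. The budget stays constant, and the sum in \eqref{eq:total} is zero.

Now suppose that $\|\bc\|_\infty>\ell$, and take $\bv'$ and $J$ from Lemma~\ref{lem:scales}. Initially $Q=\rho_1/\Lambda<\|\bv'\|^2$. Assume that a round starts with $Q\le\|\bv'\|^2$. By \eqref{eq:valid}, $Q'\le\|\bv'\|^2<\Lambda\rho_J$, so $\chi_J<0$ and \eqref{eq:fact} covers the fractions with $j\ge J$. For $j<J$ we have $e_{j+1}>0$, so the $j$th fraction is defined and is at most
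\[
\frac{e_j}{\Lambda e_{j+1}}=\frac{\rho_{j+1}}\Lambda<\|\bv'\|^2 .
\]
By induction, all rounds are defined and $Q\le\|\bv'\|^2$ throughout. With \eqref{eq:vprime}, this proves the last assertion.

The intervals $[Q,Q']$ of the successive rounds have disjoint interiors and lie in $[\rho_1/\Lambda,\Lambda\rho_J]$. This range is covered by the $J$ intervals $[\rho_j/(2\Lambda),2\Lambda\rho_j]$ and the at most $J-1$ open gaps between them. Each of the $J$ intervals has logarithmic length $\log(4\Lambda^2)$.

Suppose $[Q,Q']$ meets the gap after the $j$th interval. Then $Q'>2\Lambda\rho_j$, so $\chi_1,\dots,\chi_j>0$ and $\chi_j>e_j/2$. Step \eqref{eq:jump} yields $Q^+\ge\rho_{j+1}/(2\Lambda)$, and no later round meets this gap. Each gap therefore contributes at most $\log\frac32$. The sum in \eqref{eq:total} is at most $p\log(6\Lambda^2)\le4p\log(9p/\eps)$.
\end{proof}

These lemmas combine to give the main result.

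\begin{theorem}\label{thm:main}
Let $p,m\ge1$ and $\eps\in(0,1)$. Equations \eqref{eq:constants}--\eqref{eq:out} form a formula of length $O\big((p+m)^4\log(9p/\eps)\big)$. It is defined and locally Lipschitz on an open set $\mc O$ that contains all data $(\bc,\bA,\bG)$ with $\mu_\eps<\infty$. On $\mc O$:
\begin{enumerate}
\item[i)] $\|\bc+\bA\bv_\eps\|_\infty\le1$;
\item[ii)] $\bv_\eps=\bzero$ whenever $\|\bc\|_\infty\le1$;
\item[iii)] $\|\bv_\eps\|_{\bG}\le(1+\eps)\mu_\eps$.
\end{enumerate}
In particular, $\mc O$ contains all data with $\bA$ invertible.
\end{theorem}

\begin{proof}
Only definite matrices are inverted, so elimination needs no pivoting. The coefficients $e_j$ follow from the traces of $\bM,\dots,\bM^m$ by Newton's identities, which divide only by constants. This takes $O((p+m)^4)$ operations. Each round takes $O((p+m)m^2)$ operations, which gives the stated length.

Let $\mc O$ be the set of data for which \eqref{eq:init} and the $N$ rounds are defined and the last iterate has $\gamma>2/\eps$. This set is open. Suppose $\mu_\eps<\infty$. The rounds are defined by Lemma~\ref{lem:budget}. Initially $\Psi=0$, and step \eqref{eq:jump} does not decrease $\Psi$. Summing \eqref{eq:gain} and using \eqref{eq:total}, we find that the last iterate satisfies
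\[
\Psi\ge N/7-4p\log(9p/\eps)\ge4p\log(9p/\eps).
\]
If $\gamma\le2/\eps$, then \eqref{eq:Psi} gives $\Psi\le(2p+2)\log(1+2/\eps)\le4p\log(3/\eps)$, a contradiction. Hence the data belong to $\mc O$.

On $\mc O$, the last iterate lies in $\mc D(Q)$ by Lemma~\ref{lem:round}, so
\[
\|\hat\bc\|_\infty<\ell+1/\gamma<1,\qquad \|\hat\bv\|<(1+\eps/2)\sqrt Q .
\]
The denominators in \eqref{eq:out} are therefore positive, and $\theta\in[0,1)$. Since $\bc+\bA\bv_\eps=(1-\theta)\bc+\theta\hat\bc$, statement i) asks that
\[
(1-\theta)(\pm c_i-1)\le\theta(1\mp\hat c_i)
\]
for all $i$ and both signs. This holds by the choice of $\theta$. If $\|\bc\|_\infty\le1$, then $\theta=0$, which proves ii). It remains to prove iii) when $\|\bc\|_\infty>1$ and $\mu_\eps<\infty$. In that case Lemma~\ref{lem:budget} gives
\[
\|\bv_\eps\|\le\|\hat\bv\|\le\frac{1+\eps/2}{1-\eps/4}\,\mu_\eps\le(1+\eps)\mu_\eps . \qedhere
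\]
\end{proof}

Theorem~\ref{thm:main} compares the filter with a tightened QP. For ill-conditioned data, $\mu_\eps$ can be much larger than $\mu_0$. The next result shows that this happens only for a small set of limits, however poor the conditioning is. Multiplying every half-width by $2^\tau$ replaces the data by $(2^{-\tau}\bc,2^{-\tau}\bA,\bG)$.

\begin{theorem}\label{thm:most}
Let $0<\eps\le\frac14$ and fix any data. There is a set $\mc B\subset[0,1]$, depending on the data, of Lebesgue measure at most
\[
3p\sqrt\eps\,\log(168p/\eps)
\]
with the following property. If $\tau\in[0,1]\setminus\mc B$ and the data $(2^{-\tau}\bc,2^{-\tau}\bA,\bG)$ have $\mu_0<\infty$, then they belong to $\mc O$ and
\[
\|\bv_\eps\|_{\bG}\le(1+3\sqrt\eps)\,\mu_0 .
\]
\end{theorem}

\begin{proof}
For $\tau\in\R$, let $\mu(\tau)\in[0,\infty]$ be the value of $\mu_0$ for the scaled data. It is nonincreasing. The corresponding value of $\mu_\eps$ is $\mu(\tau-h)$, where $h=-\log_2(1-\eps)\le2\eps$. Let $\mc B$ consist of the $\tau\in[0,1]$ for which either
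\[
\text{(a)}\ \ \mu(\tau)<\infty=\mu(\tau-h),\qquad\text{or}\qquad
\text{(b)}\ \ 0<\exp(\sqrt\eps)\,\mu(\tau)<\mu(\tau-h)<\infty .
\]
Outside $\mc B$, the conclusion follows from Theorem~\ref{thm:main}. We use part ii) if $\mu(\tau)=0$. Otherwise we use part iii) and the inequality $(1+\eps)\exp(\sqrt\eps)\le1+3\sqrt\eps$.

The values of type (a) form an interval of length at most $h$. For type (b), let $\bM(\tau)$ be the matrix \eqref{eq:M} of the scaled data. By \eqref{eq:var}, $\frac14\bM(0)\preceq\bM(\tau)\preceq\bM(0)$ for $\tau\in[0,1]$. Lemma~\ref{lem:scales} thus provides a $\bv'$ and a nonzero eigenvalue $\lambda$ of $\bM(0)$ with
\[
\mu(\tau)\le\|\bv'\|\le\tfrac43\mu(\tau-h),\qquad \frac{\eps^2}{32p}<\lambda\|\bv'\|^2<16p .
\]
So $\log\|\bv'\|$ lies in one of at most $p$ intervals that do not depend on $\tau$. Extend each of them by $1$ at both ends, and call their union $\mc W$. Its measure satisfies $|\mc W|\le p\log(168p/\eps)$.

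The interval $[\log\mu(\tau),\log\mu(\tau-h)]$ is longer than $\sqrt\eps$ and contains a point within $\log\frac43$ of $\log\|\bv'\|$. Since $\sqrt\eps+\log\frac43<1$, its intersection with $\mc W$ has measure at least $\sqrt\eps$. In other words, the function
\[
F(\tau)=\big|\{a\in\mc W:\exp a\le\mu(\tau)\}\big|
\]
satisfies $F(\tau-h)-F(\tau)\ge\sqrt\eps$ at every $\tau$ of type (b). As $F$ is nonincreasing with values in $[0,|\mc W|]$,
\[
\int_\R\big(F(\tau-h)-F(\tau)\big)\,d\tau\le h|\mc W| .
\]
Therefore $|\mc B|\le h+h|\mc W|/\sqrt\eps$, which implies the stated bound.
\end{proof}

This also controls the distance to the exact QP solution $\bv_0$. That solution is the projection of $\bzero$ onto a convex set containing $\bv_\eps$, so $\|\bv_\eps-\bv_0\|_{\bG}^2\le\|\bv_\eps\|_{\bG}^2-\mu_0^2$.

\section{Safety and Tracking Analysis}\label{sec:loop}
We now use the formula in feedback. Let $\kd(\bx,t)$ and $\bG(\bx)$ be locally Lipschitz, and set
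\begin{equation}\label{eq:controller}
\bk(\bx,t)=\kd(\bx,t)+\bv_\eps\big(\bc(\bx,t),\bA(\bx),\bG(\bx)\big).
\end{equation}
Whether $\mu_\eps$ is finite depends only on $\bx$.

\begin{theorem}\label{thm:safety}
Suppose that $\mu_\eps<\infty$ at every $\bx\in\mc S$. Then \eqref{eq:controller} is locally Lipschitz on a neighborhood of $\mc S\times\R_{\ge0}$. Every closed-loop solution of \eqref{eq:sys} starting in $\mc S$ stays in $\mc S$ and meets all output and input limits on its interval of existence. This interval is $[0,\infty)$ if $\mc S$ is compact.
\end{theorem}

\begin{proof}
The data are locally Lipschitz in $(\bx,t)$. The points of $\mc E\times\R_{\ge0}$ whose data lie in $\mc O$ form a relatively open set containing $\mc S\times\R_{\ge0}$. On this set, $\bk$ is locally Lipschitz and satisfies \eqref{eq:pair} and the input limits, by Theorem~\ref{thm:main}. Along a solution, $\dot\psi^\pm_{i,r_i-1}\ge\nu_{ir_i}\psi^\pm_{i,r_i-1}$ keeps $\psi^\pm_{i,r_i-1}$ nonnegative. The equations $\dot\psi^\pm_{i,j-1}=\nu_{ij}\psi^\pm_{i,j-1}+\psi^\pm_{i,j}$ pass nonnegativity down to $\psi^\pm_{i,0}$. A solution confined to a compact $\mc S$ extends to all times.
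\end{proof}

In the setting of \cite{CLA}, with a vector relative degree and no input limits, the hypothesis holds for every $\eps$. In general it is a compatibility assumption. If $\mc S$ is compact and the constraints are strictly feasible on $\mc S$, it holds for some $\eps>0$ by a finite covering argument.

The tracking estimate of \cite[Prop.~1]{CLA} can now be stated in terms of the minimal Euclidean correction for the tightened limits. Let $\tilde\by(\bx,t)$ be a tracking error. As in that work, suppose there are a $C^1$ function $V$ and constants $\beta_1,\beta_2,\beta_3>0$ with
\begin{equation}\label{eq:lyap}
\beta_1\|\tilde\by\|^2\le V,\qquad
\partial_tV+\partial_{\bx}V\,(\bff+\bg\kd)\le-\beta_2V-\beta_3\|\partial_{\bx}V\,\bg\|^2 .
\end{equation}

\begin{proposition}
Assume \eqref{eq:lyap} and the hypothesis of Theorem~\ref{thm:safety}, with $\bG=\bI$. On its interval of existence, each closed-loop solution from $\bx_0\in\mc S$ satisfies
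\[
\|\tilde\by(\bx(t),t)\|\le\sqrt{\frac{V(\bx_0,0)}{\beta_1}}\exp\Big(-\frac{\beta_2t}2\Big)
+\frac{1+\eps}{2\sqrt{\beta_1\beta_2\beta_3}}\,\sup_{0\le t'\le t}\mu_\eps(\bx(t'),t').
\]
\end{proposition}

\begin{proof}
Completing the square in \eqref{eq:lyap}, as in \cite{CLA}, gives $\dot V\le-\beta_2V+\|\bv_\eps\|^2/(4\beta_3)$. Insert Theorem~\ref{thm:main}~iii), integrate, and take square roots.
\end{proof}

\section{Limits of Shallower Formulas}\label{sec:lower}
The filter \eqref{eq:gram} has one layer of maxima, whereas ours has many. We now show that few layers cannot improve on the linear growth in \eqref{eq:gramloss}. Throughout this section $p=m$ and $\bG=\bI$. The following class also admits sign tests, and matrix inversions within a layer.

\begin{definition}
Let $L\ge1$ and $s\ge2$. A map of \emph{type $(L,s)$} starts from the list of data entries and extends it in $L$ layers. A \emph{quotient} is a ratio of two real polynomials of degree at most $s$ in the entries of the current list. Each layer appends at most $s$ numbers, each of which is either the maximum of at most $s$ quotients or the sign of one quotient. The output consists of at most $s$ quotients of the final list. The map is defined where no denominator vanishes.
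\end{definition}

By Cramer's rule, \eqref{eq:gram} has type $(1,O(m))$. The formula of Theorem~\ref{thm:main} has $O(N)$ layers, with $s$ polynomial in $m$.

\begin{lemma}\label{lem:pieces}
Let the data be polynomials of degree at most two in $t\in[0,1]$. Let a map of type $(L,s)$ be defined at all these data, with output $\bv(t)$. For each $\vartheta\in\R$, $[0,1]$ splits into at most $s^{2(L+2)^2}$ intervals, possibly single points, on each of which $\|\bv(t)\|^2-\vartheta$ has constant sign.
\end{lemma}

\begin{proof}
Suppose that after $i$ layers we have a partition on whose intervals the list consists of rational functions of $t$ with a common nonvanishing denominator, and that all numerators and this denominator have degree at most $d_i=2s^{3i}$. For $i=0$, one interval suffices.

On one interval, each quotient has numerator and denominator of degree at most $sd_i$. The choices made in the next layer are determined by the signs of at most $s^3/2$ polynomials of degree at most $2sd_i$. Those that are not identically zero have at most $s^4d_i$ roots in total. These roots cut the interval into at most $2s^4d_i+1\le s^{3i+7}$ pieces. On each piece, the extended list has a common denominator with degrees at most $(s^2+1)d_i\le d_{i+1}$.

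After $L$ layers, the numerator of $\|\bv\|^2-\vartheta$ has degree at most $2s^2d_L\le s^4d_L$, so the same subdivision bound applies once more. Finally, $\sum_{i=0}^L(3i+7)\le2(L+2)^2$.
\end{proof}

We next construct a plant for which the necessary correction alternates between small and large values more often than this.

\begin{theorem}\label{thm:lower}
Let $k\ge2(L+2)^2\log_2s$ be an integer, let $m\ge3k+1$, and let $0\le\eps\le4^{-k}/32$. There are invertible $\bA\in\R^{m\times m}$, with arbitrarily large $\kappa(\bA)$, for which the following holds. If a map of type $(L,s)$, possibly designed for this $\bA$, is defined and returns a safe correction for every $\bc$, then for some $\bc$ it returns a $\bv\ne\bzero$ with
\begin{equation}\label{eq:lower}
\|\bv\|\ge\frac{\kappa(\bA)}{960\sqrt k\,4^k}\;\mu_\eps .
\end{equation}
\end{theorem}

\begin{proof}
On $\R$, define $T(t)=\min\{2t,2-2t\}$, $\phi(t)=t(1-t)$, and $\phi_k=\sum_{i=1}^k4^{-i}T^i$, where $T^i$ is the $i$th iterate and $\phi_0=0$. Iterating the identity $\phi=(T+\phi\circ T)/4$ gives
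\begin{equation}\label{eq:saw}
\phi-\phi_k=4^{-k}\,\phi\circ T^k .
\end{equation}
We claim that, for $\nu\ge0$ and real $z_0,\dots,z_k$,
\begin{equation}\label{eq:relax}
z_i\le T(z_{i-1})+\nu\quad(1\le i\le k)\qquad\Longrightarrow\qquad \sum_{i=1}^k4^{-i}z_i\le\phi_k(z_0)+\nu .
\end{equation}
This is trivial for $k=0$. Since $\phi_{k-1}$ has Lipschitz constant less than one, $z\mapsto z+\phi_{k-1}(z)$ is increasing and $2$-Lipschitz. By induction, the sum is at most
\[
\tfrac14\big(z_1+\phi_{k-1}(z_1)+\nu\big)\le\tfrac14\big(T(z_0)+\phi_{k-1}(T(z_0))+3\nu\big)\le\phi_k(z_0)+\nu,
\]
which proves \eqref{eq:relax}.

Put $z_0=t$ and $\bz=(z_1,\dots,z_k)$. Collect the $2k+1$ expressions
\begin{equation}\label{eq:rows}
z_i-2z_{i-1},\qquad z_i-2+2z_{i-1}\qquad(1\le i\le k),\qquad\quad \phi(t)-\sum_{i=1}^k4^{-i}z_i
\end{equation}
into a vector $\bd(t)+\bE\bz$, where $\bd$ is quadratic in $t$. Let $\eps_0=4^{-k}/32$ and $\omega\in(0,1]$. For $m=3k+1$, write $\bv=(\bz,\bz')$ and define
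\[
\bA=\begin{bmatrix}\frac12\bI&\bzero\\ \frac12\bE&\omega\bI\end{bmatrix},\qquad
\bA^{-1}=\begin{bmatrix}2\bI&\bzero\\ -\bE/\omega&\bI/\omega\end{bmatrix},\qquad
\bc(t)=\begin{bmatrix}\bzero\\ (1-\eps_0)\bone+\frac12\bd(t)\end{bmatrix}.
\]
For larger $m$, append an identity block to $\bA$ and zeros to $\bc$. The absolute row sums of $\bE$ are at most $3$ and its absolute column sums are at most $25/4$, so $\|\bE\|<4.4$. Hence $\frac12\le\|\bA\|\le3.7$ and $1/\omega\le\|\bA^{-1}\|\le7.4/\omega$, and
\begin{equation}\label{eq:kappa}
1/(2\omega)\le\kappa(\bA)\le30/\omega .
\end{equation}

Consider the points $t_j=j2^{-k-1}$ for $0\le j\le2^{k+1}$. If $j$ is even, then $T^k(t_j)\in\{0,1\}$. Choose $z_i=T^i(t_j)\in[0,1]$ and set the other coordinates of $\bv$ to zero. The expressions \eqref{eq:rows} then lie in $[-2,0]$, the last one being zero by \eqref{eq:saw}. Thus $\|\bc+\bA\bv\|_\infty\le1-\eps_0$, and $\mu_\eps\le\sqrt k$ at $\bc(t_j)$.

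If $j$ is odd, then $T^k(t_j)=\frac12$. For any safe $\bv$, all expressions \eqref{eq:rows} are at most $\nu=2\eps_0+2\omega\|\bv\|$. By \eqref{eq:saw} and \eqref{eq:relax},
\[
8\eps_0=\phi(t_j)-\phi_k(t_j)\le2\nu=4\eps_0+4\omega\|\bv\| .
\]
So every safe correction at $\bc(t_j)$ has $\|\bv\|\ge\eps_0/\omega$.

Suppose the map returned $\|\bv\|<\eps_0/\omega$ at every even $j$. Then $\|\bv(t)\|^2-(\eps_0/\omega)^2$ would be alternately negative and nonnegative at $2^{k+1}+1$ points. This contradicts Lemma~\ref{lem:pieces}, because $s^{2(L+2)^2}\le2^k$. At some even $j$ we therefore have both $\|\bv\|\ge\eps_0/\omega\ge\eps_0\kappa(\bA)/30$ and $\mu_\eps\le\sqrt k$. This proves \eqref{eq:lower}. By \eqref{eq:kappa}, $\kappa(\bA)\to\infty$ as $\omega\to0$.
\end{proof}

These data arise from the plant $\dot\bx=\bA\bu$ with $\by=\bx\in[-1,1]^m$ and unit CBF gains, for which $\bc=\bx+\bA\kd$. If $L$ is fixed and $s$ is polynomial in $m$, one may take $k=O(\log m)$ for large $m$. The loss is then at least $\kappa/\mathrm{poly}(m)$. By \eqref{eq:gramloss}, the Gram filter is thus optimal in the worst case among such maps, up to a polynomial factor. In general, a loss of order $o(\kappa)$ requires
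\[
2(L+2)^2\log_2s>\Big\lfloor\min\Big\{\frac{m-1}3,\ \log_4\frac1{32\eps}\Big\}\Big\rfloor .
\]
At $\eps=4^{-m}$, for example, a bounded number of layers requires exponential size, while Theorem~\ref{thm:main} achieves the factor $1+\eps$ with polynomial length.

It remains to ask whether the margin can be dropped from Theorem~\ref{thm:main}. Even for invertible $\bA$ and an arbitrary approximation factor, this would decide linear inequalities in a number of operations independent of the size of the coefficients. That is the integer-data case of Smale's ninth problem \cite{Smale}. A related reduction for exact minimum-norm points appears in \cite{DHR}.

\begin{proposition}\label{prop:smale}
Suppose that for each $m$ there are a constant $C_m\ge1$ and a formula of length polynomial in $m$ which, for all $\bc$ and all invertible $\bA$, is defined, is safe, and satisfies $\|\bv\|\le C_m\mu_0$. Then solvability of $\bE\bz\le\bb$, for integer $\bE$ and $\bb$ with $\bE$ of size $n_1\times n_2$, is decided by a formula of length polynomial in $n_1+n_2$ followed by one comparison.
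\end{proposition}

\begin{proof}
By Hadamard's inequality, $H=(1+\sum_{i,j}E_{ij}^2+\|\bb\|^2)^{n_2+1}$ bounds every minor of $[\bE\ \bb]$ in absolute value. If the system is solvable, Cramer's rule gives a solution with $\|\bz\|_\infty\le H$. Otherwise, by Farkas' lemma, some extreme ray of $\{\bm\lambda\ge\bzero:\bm\lambda\T\bE=\bzero\}$ has $\bm\lambda\T\bb<0$. This ray has an integer generator with entries at most $H$, so every $\bz$ violates some inequality by at least $1/(n_1H)$.

Put $m=n_1+n_2$, $R=(n_2+1)H^2$, and $\omega=1/(2C_mn_1n_2H^2R)$. For $\bv=(\bz,\bz')$, define $\bc$ and an invertible $\bA$ by
\[
\bc+\bA\bv=\big(\bz/R,\ \ \bone+(\bE\bz-\bb)/R+\omega\bz'\big).
\]
In the solvable case, the bounded solution with $\bz'=\bzero$ is safe, so the formula returns $\|\bv\|\le C_mn_2H$. In the other case, every safe $\bv$ has $\|\bv\|\ge1/(\omega n_1HR)=2C_mn_2H$. Comparing $\|\bv\|^2$ with $(C_mn_2H)^2$ separates the two cases.
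\end{proof}

\section{Example}\label{sec:example}
The difference between the two filters is already visible with two inputs. Consider
\[
\dot x_1=u_1,\qquad \dot x_2=u_1+x_3u_2,\qquad \dot x_3=-1,
\]
with limits $|x_1|,|x_2|\le1$, unit CBF gains, $\kd=(1,0)$, and $\bx_0=(1,-\frac12,\frac14)$. Here
\[
\bc=\begin{bmatrix}x_1+1\\x_2+1\end{bmatrix},\qquad \bA=\begin{bmatrix}1&0\\1&x_3\end{bmatrix},
\]
and the vector relative degree is lost at $t=\frac14$. The Gram filter corrects the first output while preserving the nominal rate of the second. It produces $x_1(t)=1$, $x_2(t)=t-\frac12$, and $\bu=(0,1/x_3)$. Its input diverges as $t\to\frac14$.

Now apply \eqref{eq:controller} with $\bG=\bI$ and $\eps\le\frac1{10}$. At any $\bx\in\mc S$ with $|x_1-x_2|\le1.8$, the input $\bu=(-\frac12(x_1+x_2),0)$ satisfies the tightened constraints, whatever the value of $x_3$. Hence $\mu_\eps\le2$, and Theorem~\ref{thm:main} gives $\|\bv_\eps\|\le2.2$. While the state is in this region, the proof of Theorem~\ref{thm:safety} keeps it in $\mc S$, and for $t\le\frac12$,
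\[
|x_1(t)-x_2(t)|\le\tfrac32+2.2\int_0^{1/2}\big|\tfrac14-t'\big|\,dt'<1.8 .
\]
The solution therefore exists on $[0,\frac12]$. It crosses the singularity within the output limits, with a locally Lipschitz feedback and a correction of norm at most $2.2$.

\section{Conclusions}\label{sec:conclusions}
For two-sided limits that are compatible with a relative margin $\eps$, a fixed formula of polynomial length is exactly safe and nearly matches the tightened QP. This holds for every weight, with or without input limits, and through singularities of the decoupling matrix. The dependence of the Gram filter on conditioning is shared by all polynomial-size rational formulas with a bounded number of layers.

Several points remain open here. The operation counts assume exact arithmetic, their constants have not been optimized, and we have not bounded rounding errors or Lipschitz constants. The upper and lower bounds on the number of layers do not match, and the lower bound does not cover radicals or transcendental functions. Finally, outside the setting of a vector relative degree with unbounded inputs, compatibility on the safe set must still be verified separately.

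\end{document}
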